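# Global Homography Alignment under an Exact Rank Constraint in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Tofighi and Monga posed image alignment as a rank-1 plus sparse decomposition of images warped by unknown homographies. Their guarantee concerns one linearized subproblem and requires incoherence assumptions. We approximate the global optimum of the nonlinear problem itself, for arbitrary images and without initialization. For $n$ images of $m$ pixels and any fixed $\eta>0$, we attain $O(1/\eta)$ times the optimal $\ell_1$ error, plus a polynomially small term, in time $O(nm^{1+\eta})$. For two partially overlapping images we also attain the factor $1+\eta$ in time $O(m^{2+\eta})$. By comparison, pixel-accurate search examines about $m^4$ homographies, and a meet-in-the-middle search about $m^2$. The main tool is a randomized rule that chooses a projective coordinate on an image line. Applied separately to two corrupted views of the line, it makes consistent choices often enough to remove four of the eight unknowns.

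**Index Terms**—Image alignment, homography, rank-1 and sparse decomposition, global optimization, locality-sensitive hashing.

## I. Introduction

Alignment is the stage of panoramic stitching that finds the geometric transformations between the input images. Pixel-based methods minimize a photometric error over the whole overlap, so they use all the available information. That error is highly non-convex, and in practice it is minimized only near a starting point supplied by another method. We ask how expensive it is to minimize it globally.

### A. Related Previous Work

RASL [1] aligns a batch of images by a low-rank plus sparse decomposition. Li, Tofighi and Monga [2] impose rank one exactly and prove linear convergence for the linearized subproblem under six assumptions. They note that three of these may fail on real data, and their initialization carries no guarantee. Coarse-to-fine continuation has been analyzed for rotations, under conditions on the objective [3].

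Methods that work for arbitrary images are much slower. Exact projective matching takes polynomial time by enumeration [4]. Korman, Reichman and Tsur [5] approximate the affine $\ell_1$ optimum from $\tilde O(\sqrt m)$ pixels, but they also enumerate transformations, and they ask for a significantly faster algorithm. FasT-Match [6] can use a coarse net when the images are smooth. Without smoothness, a pixel-accurate net of homographies has about $m^4$ elements. OATM [7] splits a net into two lists of square-root size and compares them by hashing. It treats translations and affine maps, and for homographies its lists would have size about $m^2$. Fourier methods [8] are fast, but they cover only similarities.

We use several earlier ideas. Intensity profiles along lines were matched in [9], and registration by growing a window appears in [10]. Our splitting of the search follows [7]. Our hash combines Gaussian thresholding [11] with the first-hit coordination of min-hashing [12]. Synchronizing shifted strings by hashing is studied in [13]. The use of martingales to find regular behavior at most scales is familiar from fractal geometry [14].

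### B. Motivation and Contributions

The method of [2] aims to be robust, pixel-based, and linear in the numbers of pixels and images. We show that a global guarantee is possible at almost this cost.

1. We give a constant-factor approximation to the nonlinear rank-1 problem in almost linear time. Nothing is assumed about texture, smoothness or the placement of occlusions. To our knowledge, no subquadratic bound was known for homographies, even for two images.
2. For two images we obtain the factor $1+\eta$ in almost quadratic time.
3. We prove that a line carrying enough signal can be given a repeatable projective coordinate, even when the image is periodic or has no corners.

Section II states the results and solves the problem given a very coarse guess. Section III removes the guess and treats partial overlap and multiple images. Section IV concludes. The key induction is proved in the supplementary document.

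## II. Robust Image Alignment via Coordinates on Two Lines

**Notation:** Let $\Omega=[-\frac12,\frac12]^2$, and let $D_r$ be the disk of radius $r$ about the origin. An image is an array of $m=N^2$ values in $[0,1]$ on $\Omega$. Bilinear interpolation and zero padding make it an $O(N)$-Lipschitz function on $\mathbb R^2$. Two homographies are *within $t$* if they have $3\times3$ matrices whose entries differ by at most $t$. We keep the normalization of the reference matrix in such comparisons.

The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $\eta$ and on the set $\mathcal T$ below. We count real arithmetic operations, and evaluating a fixed function or sampling a fixed distribution costs one operation.

### A. Alignment Model and Problem Formulation

Fix a nonempty compact semialgebraic set $\mathcal T$ of invertible matrices whose homographies have positive denominators on $\Omega$. It expresses bounds on zoom, perspective and overlap, and it need not be small. The problem of [2], with the error integrated over the canvas, is

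$$\inf_{\tau_i\in\mathcal T,\ g_i\in\mathbb R,\ B}\ \frac1n\sum_{i=1}^n\int_\Omega|I_i\circ\tau_i-g_iB| .\tag{1}$$

The columns $g_iB$ form the rank-1 component, and the residuals form the sparse component. Allowing rank zero does not change the infimum. For two partially overlapping images the problem is

$$\inf_{\tau\in\mathcal T,\ g_1,g_2,\ B}\ \int_{\Omega\cap\tau^{-1}\Omega}\big(|I_1-g_1B|+|I_2\circ\tau-g_2B|\big).\tag{2}$$

We write OPT for the value of either problem.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c>0$ and randomized algorithms with the following property. For arbitrary images and all sufficiently large $m$, with probability at least $0.99$ they return gains, a background and homographies within $m^{-c}$ of $\mathcal T$ that satisfy these bounds.*

| Problem | Objective value at most | Time |
|---|---|---|
| (1) | $(C/\eta)\,\mathrm{OPT}+m^{-c}$ | $O(nm^{1+\eta})$ |
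| (2) | $(C/\eta)\,\mathrm{OPT}+m^{-c}$ | $O(m^{1+\eta})$ |
| (2) | $(1+\eta)\,\mathrm{OPT}+m^{-c}$ | $O(m^{2+\eta})$ |

It suffices to treat $\eta$ below an absolute constant and to prove the bounds with $\eta$ replaced by constant multiples of itself. We first choose a large integer $R=R(\eta)$, then a small $c\le\eta/100$, and finally take $N$ large. Put

$$\delta=N^{-\eta},\qquad \varepsilon=N^{-c},\qquad \Lambda=\eta^{-3}.$$

For the rest of this section, $f_1,f_2:\mathbb R^2\to[0,1]$ are $N$-Lipschitz and vanish outside $D_1$. An unknown homography $\tau^*$ lies within $\delta^2$ of the identity. This still allows displacements of $N^{1-2\eta}$ pixels.

### B. Efficient Optimization Algorithm

The algorithm has a *fast mode*, with $\theta=\eta$, and an *accurate mode*, with $\theta=1-\eta$.

We first turn absolute error into squared error. Let $q=\lceil1/\delta\rceil$, and let $\Phi(a)\in\mathbb R^q$ have coordinates $q^{-1/2}\min(1,\max(0,qa-i))$ for $0\le i<q$. Then

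$$|a-b|-\delta\le|\Phi(a)-\Phi(b)|^2\le|a-b|.\tag{3}$$

Indeed, before the scaling by $q^{-1/2}$, the absolute coordinate differences lie in $[0,1]$ and sum to $q|a-b|$. At most two of them are fractional. Put $F_i=\Phi\circ f_i$ and $F_2^*=F_2\circ\tau^*$. These functions have norm at most $1$, vanish outside $D_2$, and are $O(N/\sqrt\delta)$-Lipschitz.

Next we filter along lines. Fix a real even Schwartz function $\psi$ with $\hat\psi$ supported in $1\le|\xi|\le(1+\eta)^2$ and

$$\sum_{j\in\mathbb Z}\hat\psi\big((1+\eta)^j\xi\big)^2=1\qquad(\xi\ne0).$$

A *scale* is a number $\lambda\in\delta(1+\eta)^{\mathbb Z}$. A *flag* $z=(x,u)$ is a point together with a unit direction. Flags carry Lebesgue measure in $x$ and the uniform probability measure in $u$. Define

$$H^\lambda(x,u)=\int\psi(w)H(x+\lambda wu)\,dw .$$

The *line signal* of $H$ at $(x,u)$ is $t\mapsto H^\lambda(x+tu,u)$. Sampling computes such integrals to accuracy $\delta$ in $N^{C\eta}$ operations. The failure probability is smaller than any power of $N$, and we ignore it.

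A *ruler* $p=(a,b)$ is the projective coordinate

$$\varphi_p(t)=\frac{(1+a)t}{1-bt}.$$

Two flags at a point $x$, each with a ruler, define the homography

$$[x;u_1,u_2;p_1,p_2](s_1,s_2)=x+\frac{(1+a_1)s_1u_1+(1+a_2)s_2u_2}{1-b_1s_1-b_2s_2}.$$

Its restriction to axis $i$ is $x+\varphi_{p_i}(s_i)u_i$. The rulers account for four of the eight parameters. Algorithm 1 chooses each of them by examining longer and longer pieces of its line.

> **Algorithm 1: Choosing a Ruler**
>
> **Input:** a line signal $V$ at scale $\lambda$ and, in accurate mode, a reference signal.
>
> Start with $p=0$. For each $r=R^{-k}\in[R^3\lambda/\delta,1]$, in increasing order:
>
> 1. Form the candidates $p+(\alpha\lambda/r,\beta\lambda/r^2)$ with $\alpha,\beta\in\eta^2\mathbb Z\cap[-R^3,R^3]$. Use only $\beta=0$ if $R^3\lambda/r^2>\delta$.
> 2. Draw $\lceil\delta^{-3}\rceil$ uniform points $t_l\in[0,r]$. The *view* of a candidate $p'$ is the vector $(V(\varphi_{p'}(t_l)))_l$.
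> 3. With probability $1/2$, replace $p$ by a uniformly random candidate. Otherwise:
>    - *Accurate mode.* Take the candidate whose view has the largest inner product with the reference signal sampled at the $t_l$.
>    - *Fast mode.* Normalize the nonzero views, and scan $\lceil\delta^{-3}\rceil$ independent standard Gaussian vectors. Stop at the first whose inner product with some view reaches $T=10\sqrt{\ln R}$, and take such a candidate. If there is none, keep $p$.
>
> **Output:** $p$.

All runs within a trial share the points $t_l$ and the Gaussian vectors. Their other random choices are independent. There are at most $\log_RN$ steps when $\lambda\ge\delta/N$, and each has at most $R^7$ candidates. Summing the increments shows that $|p|=O(\delta)$ throughout.

The remaining four parameters are divided between the two images.

> **Algorithm 2: One Trial at a Scale $\lambda\in[\delta/N,\delta]$**
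>
> 1. Set $\sigma=\varepsilon\lambda$, and put the identity in two lists $\mathcal A_1,\mathcal A_2$. Draw $y\in D_4$ and directions $u_1,u_2$ uniformly. If $|\det(u_1,u_2)|<\varepsilon^3$, go to step 4. Otherwise put $A_0=[y;u_1,u_2;0,0]$.
> 2. Let $x$ range over a grid of mesh $\delta^2/N$ within distance $\delta$ of $y$. Choose rulers $p_i$ for $F_1$ at $(x,u_i)$, and add $[x;u_1,u_2;p_1,p_2]A_0^{-1}$ to $\mathcal A_1$.
> 3. Let $(u_1',u_2')$ range over a grid of the same mesh within $\delta$ of $(u_1,u_2)$. Choose rulers $p_i'$ for $F_2$ at $(y,u_i')$. Add $[y;u_1',u_2';p_1',p_2']A_0^{-1}P$ to $\mathcal A_2$ for every $P$ in a grid of mesh $\varepsilon^3\lambda$ within $\varepsilon^{-4}\lambda$ of the identity.
> 4. *Fast mode.* Let $\bar f_i$ be $f_i$ smoothed by a Gaussian of covariance $\sigma^2\mathrm{Id}$. Find $A_i\in\mathcal A_i$ minimizing $\int_{D_3}|\bar f_1\circ A_1-\bar f_2\circ A_2|$, up to a factor $1/\eta$ and an additive $O(\delta)$. Output $A_2A_1^{-1}$.
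>
>    *Accurate mode.* Use $p_i=0$ in step 2. Repeat step 3 for each $x$, with the signals of $F_1$ at $(x,u_i)$ as references. For the identity pair and every resulting pair, output $A_2A_1^{-1}(\cdot-v)$ with $v\sim\mathcal N(0,\sigma^2\mathrm{Id})$.

The full algorithm runs $N^{C\eta}$ trials at each scale. Among the identity and the outputs within $\sqrt\delta$ of it, it returns the one with the least error. Errors are estimated by sampling, to accuracy $\varepsilon$.

Step 4 uses the following result [15]. Given two sets of at most $k$ points in $\{0,1\}^d$, a pair within a factor $1/\eta$ of the closest can be found with high probability in time $k^{1+\eta}(d\log k)^C$. To apply it, sample the warped images at $\lceil\delta^{-3}\rceil$ common points, round the values to multiples of $\delta$, and encode them in unary.

The grids in steps 2 and 3 have size $N^{2+C\eta}$. The fast mode therefore takes time $N^{2+C\eta}$, and the accurate mode takes time $N^{4+C\eta}$.

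### C. Approximation Analysis

**Theorem 2.** *Let $\Delta^*=\|f_1-f_2\circ\tau^*\|_1$. With probability at least $1-N^{-10}$, the returned homography $\hat\tau$ satisfies*

$$\|f_1-f_2\circ\hat\tau\|_1\le\kappa\Delta^*+O(\varepsilon\log N),$$

*where $\kappa=5/\eta$ in fast mode and $\kappa=1+C\eta$ in accurate mode.*

Put $\Delta=\|F_1-F_2^*\|_2^2\le\Delta^*$, and define the energy and the discrepancy at scale $\lambda$ by

$$E_\lambda=\int\big(|F_1^\lambda|^2+|F_2^{*\lambda}|^2\big)dz,\qquad \Delta_\lambda=\int|F_1^\lambda-F_2^{*\lambda}|^2dz .$$

Plancherel's theorem gives $\sum_\lambda\Delta_\lambda=\Delta$. Call a scale $\lambda\in[\delta/N,\delta]$ *reliable* if $\Delta_\lambda\le\theta E_\lambda-\varepsilon$. The first lemma shows that detail finer than every reliable scale can be given up at a cost controlled by $\Delta$.

**Lemma 1.** *Let $\lambda\in[\delta/N,\delta]$ be a scale such that no smaller scale is reliable. Let $\sigma=\varepsilon\lambda$ and $v\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Then*

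$$\mathbb E\|F_1(\cdot+v)-F_1\|_2^2+\mathbb E\|F_2^*(\cdot+v)-F_2^*\|_2^2\le\frac{4\Delta}{\theta}+O(\varepsilon\log N),\tag{4}$$

$$\mathbb E\|F_1(\cdot+v)-F_2^*\|_2^2\le\Big(1+\frac{2(1-\theta)+C\eta}{\theta}\Big)\Delta+O(\varepsilon\log N).\tag{5}$$

*Proof.* Write $v=\sigma wu$, where $u$ is a uniform direction and $w$ has density $|w|e^{-w^2/2}/2$. The function $\mu(\xi)=1-\mathbb E\cos(\sigma w\xi)$ satisfies $0\le\mu(\xi)\le\min(2,\sigma^2\xi^2)$. Integration by parts gives $|\xi\mu'(\xi)|\le C$. For $H,H'\in\{F_1,F_2^*\}$,

$$\int H\cdot H'-\mathbb E\int H(\cdot+v)\cdot H'=\mathbb E_u\int\mu(\xi\cdot u)\operatorname{Re}\big(\hat H\cdot\overline{\hat H'}\big)\frac{d\xi}{(2\pi)^2}.$$

Insert the partition $\sum_{\lambda'}\hat\psi(\lambda'\xi\cdot u)^2=1$. The scales $\lambda'\ge\lambda$ contribute $O(\varepsilon^2)$, because $\mu\le4\varepsilon^2$ on their supports. The scales $\lambda'<\delta/N$ contribute $O(\delta)$, by the Lipschitz bound.

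The remaining $O(\log N)$ scales are not reliable. Hence their energies satisfy

$$\sum E_{\lambda'}\le\Delta/\theta+O(\varepsilon\log N).$$

Taking $H=H'$ and using $\mu\le2$ proves (4).

For (5), note that $\mu$ varies by at most $C\eta$ on the support belonging to one scale. Each remaining scale therefore adds at most

$$\mu(1/\lambda')(E_{\lambda'}-\Delta_{\lambda'})+C\eta E_{\lambda'}\le\big(2(1-\theta)+C\eta\big)E_{\lambda'}+2\varepsilon$$

to the squared distance. Summing proves (5). ∎

The second lemma is the key step. At a reliable scale, Algorithm 1 chooses corresponding rulers.

**Lemma 2.** *For each reliable scale $\lambda$ there is a set $Z$ of flags based in $D_3$, of measure at least $\varepsilon/O(1)$, with the following property. Let $U_1,U_2$ be the line signals of $F_1,F_2^*$ at a flag of $Z$. Suppose that $|p^*|=O(\delta^2)$ and that*

$$V_1=U_1+O(\delta),\qquad V_2\circ\varphi_{p^*}=U_2+O(\delta)\qquad\text{on }[0,2].$$

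*Let $p,p'$ be the rulers chosen for $V_1,V_2$. In accurate mode, $p=0$ and $V_1$ is the reference. Define $\Theta$ by $\varphi_{\Theta p'}=\varphi_{p^*}^{-1}\circ\varphi_{p'}$. Then*

$$\|p-\Theta p'\|_\infty\le\Lambda\lambda$$

*with probability at least $N^{-C\eta}$.*

Its proof is in the supplementary document.

*Proof of Theorem 2.* Let $\lambda$ be the smallest reliable scale, or $\delta$ if there is none. We claim that, with probability at least $N^{-C\eta}$, a trial at this scale produces a pair for which

$$\tau':=A_2A_1^{-1}\ \text{ is within }O(\varepsilon^3\lambda)\text{ of }\tau^*.\tag{6}$$

If no scale is reliable, the identity pair satisfies (6). Otherwise put $x=(\tau^*)^{-1}y$. By Cauchy–Schwarz, both flags $(x,u_i)$ lie in $Z$ with probability at least $\varepsilon^2/O(1)$. The determinant test fails with probability only $O(\varepsilon^3)$. We may therefore condition on both flags lying in $Z$ and the test being passed.

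A homography maps lines projectively to lines, so

$$\tau^*(x+tu_i)=y+\varphi_{p_i^*}(t)u_i',\qquad |p_i^*|+|u_i'-u_i|=O(\delta^2).$$

Since $\varphi_{p_i^*}'=1+O(\delta^2)$ on the relevant interval, this change of variable alters the filter kernel by $O(\delta^2)$ in $L^1$. Rounding $x$ and $u_i'$ to their grids alters the signals by $O(\delta)$. Thus Lemma 2 applies to both lines. We use independent randomness for $i=1$ and $i=2$, so both succeed with probability at least $N^{-C\eta}$.

Two homographies that agree on both axes are equal. Hence

$$(\tau^*)^{-1}[y;u_1',u_2';p_1',p_2']=[x;u_1,u_2;\Theta_1p_1',\Theta_2p_2'].$$

The right side is within $O(\lambda)$ of $[x;u_1,u_2;p_1,p_2]$. The grid errors are smaller than $\lambda$, and $\|A_0^{-1}\|=O(\varepsilon^{-3})$. The remaining discrepancy is therefore $O(\varepsilon^{-3}\lambda)$, and some $P$ in step 3 gives (6). All list elements are within $O(\varepsilon^{-4}\delta)=o(\sqrt\delta)$ of the identity.

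*Fast mode.* Smoothing contracts $L^1$, and on $D_3$ it commutes with composition by $\tau^*$ up to $O(\delta)$. Also, $\bar f_2$ is $O(1/\sigma)$-Lipschitz. The pair in (6) therefore has smoothed distance at most $\Delta^*+O(\varepsilon)$. The output $\tau$ of step 4 satisfies

$$\int_{D_3}|\bar f_1-\bar f_2\circ\tau|\le\Delta^*/\eta+O(\varepsilon).$$

By (3), (4) and a change of variables with Jacobian $1+O(\sqrt\delta)$,

$$\int_{D_3}|f_1-\bar f_1|+\int_{D_3}|(f_2-\bar f_2)\circ\tau|\le4\Delta^*/\eta+O(\varepsilon\log N).$$

The triangle inequality gives the claimed bound for $\tau$.

*Accurate mode.* The output $\tau'(\cdot-v)$ has expected squared error

$$\|F_1\|_2^2+\|F_2\circ\tau'\|_2^2-2\int\bar F_1\cdot(F_2\circ\tau'),\qquad \bar F_1=\mathbb EF_1(\cdot+v).$$

Change variables so that the warp acts on $\bar F_1$, which is $O(1/\sigma)$-Lipschitz. By (6), replacing $\tau'$ with $\tau^*$ then changes this expression by $O(\varepsilon)$. By (5), it is at most $(1+C\eta)\Delta+O(\varepsilon\log N)$.

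Markov's inequality shows that the error is at most its mean plus $\varepsilon$ with probability at least $\varepsilon/C$. The probability that $v$ is large enough for the output to be discarded is negligible in comparison. Now apply (3).

In either mode a trial succeeds with probability at least $N^{-C\eta}$. Repetition and the final selection complete the proof. ∎

**Remark.** The accurate mode used only the support, norm, dimension and Lipschitz bounds on $F_1,F_2$. Its squared-error guarantee holds for any vector-valued functions with these bounds.

### D. Relationship to Feature-Based Methods

In fast mode, each list is computed from one image alone, apart from shared random numbers. Its elements play the role of detected features. Their repeatability comes from the objective itself: any scale at which the two images agree well enough supplies rulers, and by Lemma 1 the finer scales can be ignored.

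## III. Global Alignment of Pairs and Batches

### A. Dispensing with Initial Transformation Parameters

Let $J:\Omega\to[0,1]$ be $O(N)$-Lipschitz, let $I$ be an image, and let $t\in(0,1]$. Consider

$$\ell(\tau,g)=\int_{\Omega(\tau)}|I\circ\tau-gJ|,\qquad 0\le g\le1/t,\tag{7}$$

where $\Omega(\tau)$ is either $\Omega$ or $\Omega\cap\tau^{-1}\Omega$. The same argument applies when the gain multiplies $I\circ\tau$.

Let $\Gamma$ consist of the centers of those cubes of a grid of mesh $\delta^3$ that meet $\mathcal T$. Since $\mathcal T$ is a fixed semialgebraic set, $\Gamma$ can be listed in $O(\delta^{-27})$ operations. For each $\tau_0\in\Gamma$ and each gain in a grid of mesh $\varepsilon/t$, put

$$\zeta(x)=\min\big(1,\operatorname{dist}(x,\mathbb R^2\setminus\Omega(\tau_0))/\varepsilon\big),\qquad f_1=tg\zeta J,\qquad f_2=t\zeta\,(I\circ\tau_0).$$

These functions satisfy the hypotheses of Section II once $N$ is enlarged by a constant factor.

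The set $\Omega(\tau_0)$ is convex, so $\zeta$ differs from its indicator on an area $O(\varepsilon)$. Let $\tau$ be within $\sqrt\delta$ of the identity. Then $\zeta\circ\tau=\zeta+O(\sqrt\delta/\varepsilon)$, and $\Omega(\tau_0\tau)$ differs from $\Omega(\tau_0)$ by an area $O(\sqrt\delta)$. Therefore

$$\|f_1-f_2\circ\tau\|_1=t\,\ell(\tau_0\tau,g)+O(\varepsilon).$$

If $\tau^*$ is within $O(\delta^3)$ of $\mathcal T$, then $\tau_0^{-1}\tau^*$ is within $\delta^2$ of the identity for some $\tau_0\in\Gamma$. Run the algorithm of Theorem 2 for every $\tau_0$ and every grid gain, and keep the best result. For any such $\tau^*$ and any $g^*\in[0,1/t]$, with probability $1-O(N^{-10})$,

$$\ell(\hat\tau,\hat g)\le\kappa\,\ell(\tau^*,g^*)+O(t^{-1}\varepsilon\log N).\tag{8}$$

The running time grows by a factor $N^{C\eta}$, and $\hat\tau$ is within $O(\sqrt\delta)$ of $\mathcal T$.

### B. Handling Partial Overlap

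Intensities are nonnegative, so replacing the gains and the background by their absolute values cannot increase (1) or (2). If $g_1\ge g_2\ge0$ and $g_1>0$, then pointwise

$$|I_1-g_1B|+|I_2\circ\tau-g_2B|\ge|I_2\circ\tau-(g_2/g_1)I_1|,$$

with equality for $B=I_1/g_1$. The opposite ordering is symmetric, and two zero gains are no better. Hence (2) is the smaller of two problems of type (7) with $t=1$. The bound (8) proves the last two rows of Theorem 1.

### C. Extension to Multiple Images

We use one of the images as the background, following the column-selection principle for low-rank approximation [16].

Take a solution of (1) within $\varepsilon$ of optimal. Put $J_i=I_i\circ\tau_i$ and $\rho_i=\|J_i-g_iB\|_{L^1(\Omega)}$. We may assume that $B\ge0$, $\int_\Omega B=1$ and $0\le g_i\le2$, since a gain above $2$ is worse than gain zero. Let $\bar g$ and $\bar\rho$ be the averages of the $g_i$ and the $\rho_i$.

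If $\bar g\le\sqrt\varepsilon$, the zero matrix has error at most $\bar\rho+\sqrt\varepsilon$, and we always include it as a candidate. Otherwise, draw an index $k$ with probability proportional to $g_k$. With probability at least $1-\frac12-\frac14$,

$$\rho_k/g_k\le2\bar\rho/\bar g\qquad\text{and}\qquad g_k\ge\sqrt\varepsilon/4 .$$

Since every gain is at most $2$, at least $n\sqrt\varepsilon/8$ indices have both properties. A uniform sample of $C/\sqrt\varepsilon$ indices contains one with probability at least $0.999$. For this index,

$$\frac1n\sum_i\Big\|J_i-\frac{g_i}{g_k}J_k\Big\|_{L^1(\Omega)}\le\bar\rho+\bar g\,\frac{\rho_k}{g_k}\le3\bar\rho,\qquad \frac{g_i}{g_k}\le\frac8{\sqrt\varepsilon}.$$

Choose $\tau_0\in\Gamma$ nearest to $\tau_k$, and replace each $\tau_i$ by $\tau_i\tau_k^{-1}\tau_0$. The new maps are within $O(\delta^3)$ of $\mathcal T$. By a change of variables, the displayed error changes by $O(\delta^3/\sqrt\varepsilon)$.

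The algorithm tries every sampled $k$ and every $\tau_0\in\Gamma$. It sets $B=I_k\circ\tau_0$, solves (7) for each image with $J=B$ and $t=\sqrt\varepsilon/8$, and keeps the solution with the least sampled error.

For the right choice of $k$ and $\tau_0$, each of the $n$ calls fails with probability $O(N^{-10})$. A failed call has error $O(\varepsilon^{-1/2})$. By Markov's inequality, failed calls add at most $1/N$ to the average with probability $1-o(1)$. By (8), the final error is at most

$$(15/\eta)\,\mathrm{OPT}+O(\sqrt\varepsilon\log N),$$

and the time is $nN^{2+C\eta}$. This completes the proof of Theorem 1. ∎

### D. Limitations and Future Works

The results are asymptotic. The constants are large, and we report no experiments. The fast guarantee is informative only when the optimal error is small compared with $\eta$, whereas the accurate guarantee applies at every error level.

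Our objective integrates the interpolated images, where [2] sums over canvas pixels. The returned homographies may leave $\mathcal T$ by $m^{-c}$. We do not treat the cell-wise homographies of [2], or its joint problem over many overlapping regions. It remains open whether the factor $1+\eta$ can be attained for homographies in almost linear time.

## IV. Conclusion

Robust rank-1 alignment over homographies can be approximated globally, for arbitrary images, in almost the time needed to read them. Rulers on two lines fix four parameters, and the other four are divided between two lists of almost linear size. In the asymptotic sense, pixel-based alignment does not require a close initialization.

# Supplementary Document

## V. Proof of the Key Induction Step

We prove Lemma 2. At most window lengths, the correlations of a line signal have nearly the same averages throughout the window. On such a window, distant rulers give almost orthogonal views, and this lets Algorithm 1 keep its two runs together.

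### A. Most Windows Are Steady

Fix an integer $Q\ge2$. A positive function is *steady* on an interval if its mean on each of the $Q$ equal parts is within a factor $1\pm1/Q$ of its mean on the whole.

**Lemma 3.** *Given $R$, $Q$ and $\nu\in(0,1)$, there is $c_1>0$ with the following property. Let $h:\mathbb R\to[\varepsilon_0,1]$ be measurable. For all $x$ in a given unit interval, outside a set of measure $O(\varepsilon_0^{-1/2}N^{-c_1})$, the function $h$ is steady on $[x,x+r]$ for all but $\nu\log_RN$ of the lengths $r=R^{-k}\in[1/N,1]$.*

*Proof.* Put $\gamma=1/(20Q)$ and $G=R^M$, where $M$ is a large integer. Let $x$ be uniform. Let $K_j$ be its $G$-adic interval of length $G^{-j}$, and let $h_j$ be the mean of $h$ on $K_j$. There are $n_*=\lfloor\log_GN\rfloor+1$ relevant levels $j$.

Call level $j$ *irregular* if some child of $K_j$ has mean outside $(1\pm\gamma)h_j$. Concavity gives $\mathbb E[\sqrt{h_{j+1}}\mid K_j]\le\sqrt{h_j}$. At an irregular level, strict concavity and compactness improve the right side by a factor $\omega(G,\gamma)<1$. If $\chi_j$ counts the irregular levels before $j$, then $\sqrt{h_j}\,\omega^{-\chi_j}$ is a supermartingale. Hence

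$$\Pr[\chi_{n_*}>\nu n_*/4]\le\varepsilon_0^{-1/2}\omega^{\nu n_*/4}.$$

Call level $j$ *marginal* if the next digit of $x$ is among the top $\lceil\nu G/8\rceil$ digits. These events are independent, and each has probability at most $\nu/6$. More than $\nu n_*/4$ of them occur with probability exponentially small in $n_*$.

Suppose that level $j$ is neither irregular nor marginal, and that

$$QG^{-j-1}/\gamma\le r\le(\nu/8)G^{-j}.$$

Then $[x,x+r]\subset K_j$, and each of its $Q$ parts is at least $1/\gamma$ children long. The mean on each part therefore lies in $(1\pm4\gamma)h_j$, which implies steadiness.

The displayed condition excludes a number of lengths per level that is independent of $M$. For large $M$ this is at most $\nu M/4$. In total, at most $\frac34\nu Mn_*\le\nu\log_RN$ lengths are lost. ∎

### B. Selecting the Flags

Let $\lambda$ be reliable, and define on flags

$$W=\theta\big(|F_1^\lambda|^2+|F_2^{*\lambda}|^2\big)-|F_1^\lambda-F_2^{*\lambda}|^2-\frac{\varepsilon}{200}\mathbf 1_{D_4}(x).$$

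Then $\int W\ge\varepsilon/2$.

We use the following form of Riesz's rising sun lemma. If $w\in L^1(\mathbb R)$ and $S=\{s:\int_s^{s+r}w\ge0\text{ for all }r>0\}$, then $\int_Sw\ge\int w$.

Apply it to $W$ on every oriented line. By the decay of $\psi$, flags based outside $D_3$ contribute only $O(\delta)$. Since $W=O(1)$, we obtain a set $Z_0$ of flags based in $D_3$, of measure at least $\varepsilon/O(1)$, at which every forward integral of $W$ is nonnegative.

At such a flag, write $\langle\cdot\rangle$ for the mean on $[0,r]$, where $r\le1$. Put $E=\langle|U_1|^2+|U_2|^2\rangle$. Then

$$E\ge\varepsilon/200,\qquad \langle U_1\cdot U_2\rangle\ge(1-\theta)E/2.\tag{9}$$

On each oriented line define

$$e(s)=\varepsilon+\int\frac{(|U_1|^2+|U_2|^2)(s+\lambda w)}{(1+w^2)^2}\,dw,\qquad k_{ij}(s,v)=U_i(s)\cdot U_j(s+\lambda v).$$

The spectrum of $U_i$ lies in $1\le\lambda|\xi|\le2$. Fix a Schwartz function whose transform equals $1$ on $1\le|\xi|\le2$ and vanishes near zero. Convolve $U_i$ with the $\lambda$-dilates of this function, of its derivative, and of its Schwartz antiderivative. The results are $U_i$, $\lambda U_i'$, and a function $Y_i$ with $\lambda Y_i'=U_i$. By Cauchy–Schwarz,

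$$|U_i|^2+\lambda^2|U_i'|^2+|Y_i|^2\le Ce.\tag{10}$$

Since $e(s+\lambda v)\le4(1+v^2)^2e(s)$, it follows that

$$|k_{ij}(s,v)|+|\partial_vk_{ij}(s,v)|\le C(1+v^2)e(s).\tag{11}$$

Put $L=6R^3$, and let $C_L\ge1$ be the coefficient in (11) at $v=L$. The integer $Q$ will be chosen below, depending only on $L$. Let $\mathcal H$ be the finite family consisting of $e$ and the functions

$$2C_Le+k_{ij}(\cdot,v),\qquad i,j\in\{1,2\},\quad v\in Q^{-1}\mathbb Z\cap[-L,L].$$

All of them take values in $[\varepsilon,O(1)]$. Call a length $r$ *good* at a flag if every member of $\mathcal H$ is steady on $[0,r]$.

Rescale these functions by a constant, apply Lemma 3 with $\nu=\eta/|\mathcal H|$, and integrate over lines. The flags based in $D_3$ with more than $\eta\log_RN$ lengths that are not good have measure $O(\varepsilon^{-1/2}N^{-c_1})$. The exponent $c_1$ does not depend on $c$, so we may require $c\le c_1/2$. This measure is then $o(\varepsilon)$. Removing these flags from $Z_0$ defines $Z$.

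### C. Distant Rulers Give Uncorrelated Views

Put $\|(a,b)\|_r=\max(|a|r,|b|r^2)/\lambda$.

**Lemma 4.** *Let $r\in[R^3\lambda/\delta,1]$ be good at a flag of $Z$. Let $p,p'=O(\delta)$, and suppose that $d=\|p-p'\|_r\le3R^3$. Put $c_{ij}=\langle(U_i\circ\varphi_p)\cdot(U_j\circ\varphi_{p'})\rangle$. Then*

$$|c_{ij}-\langle U_i\cdot U_j\rangle|\le CdE+O(\delta)\qquad\text{if }d\le1,\tag{12}$$

$$|c_{ij}|\le CEd^{-1/2}\qquad\text{if }d\ge4.\tag{13}$$

*Proof.* Write $p'-p=(\alpha\lambda/r,\beta\lambda/r^2)$ and $X(w)=\alpha w+\beta w^2$. The derivatives of $\varphi_p(t)$ in $a$ and $b$ are $t(1+O(\delta))$ and $t^2(1+O(\delta))$. With $s=\varphi_p(t)=t(1+O(\delta))$, this gives

$$\varphi_{p'}(t)=s+\lambda X(s/r)+O(\delta\lambda).$$

The signals are bounded and $O(1/\lambda)$-Lipschitz. Changing variables from $t$ to $s$ therefore yields

$$c_{ij}=\big\langle k_{ij}(s,X(s/r))\big\rangle+O(\delta).\tag{14}$$

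Shifting a bounded function by $\lambda w$ changes its window mean by $O(|w|\delta)$. Together with (9), this gives $\langle e(\cdot+\lambda v)\rangle\le CE$ for $|v|\le L$. Now (12) follows from (11) and (14).

For (13), put $\bar k(v)=\langle k_{ij}(\cdot,v)\rangle$. On each of the $Q$ parts of the window, $X$ is within $(2L+1)/Q$ of a single point $v\in Q^{-1}\mathbb Z\cap[-L,L]$. By steadiness, the mean of $k_{ij}(\cdot,v)$ on that part is within $5C_L\langle e\rangle/Q$ of $\bar k(v)$. With (11), we obtain

$$\Big|c_{ij}-\int_0^1\bar k(X(w))\,dw\Big|\le C_L'E/Q+O(\delta),$$

where $C_L'$ depends only on $L$. Choose $Q$ so that the right side is at most $EL^{-1/2}$ for large $N$.

By (10), both $\bar k$ and its antiderivative $v\mapsto\langle U_i\cdot Y_j(\cdot+\lambda v)\rangle$ are bounded by $CE$ on $[-L,L]$. The set where $|X'|<\sqrt d$ has length at most $4/\sqrt d$. To see this, note that either $|\beta|\ge d/4$, or else $|X'|\ge d/2$ throughout $[0,1]$. This set contributes at most $CE/\sqrt d$ to the integral.

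Its complement consists of at most two intervals. On each of them $1/X'$ is monotone and bounded in absolute value by $1/\sqrt d$. Integration by parts bounds their contribution by $CE/\sqrt d$ as well. ∎

### D. Completing the Induction

Direct composition shows that $\Theta$ is the affine map

$$\Theta(a,b)=\Big(\frac{1+a}{1+a^*}-1,\ \ b-b^*\frac{1+a}{1+a^*}\Big).$$

It preserves increments up to a relative error $O(\delta^2)$ in $\|\cdot\|_r$. Moreover, $V_2\circ\varphi_{p'}=U_2\circ\varphi_{\Theta p'}+O(\delta)$. We therefore identify each candidate of the second run with its image under $\Theta$. We maintain the invariant

$$\|p-\Theta p'\|_r\le\Lambda\quad\text{after the step of length }r.\tag{15}$$

Before the first step we have $r<R^4\lambda/\delta$, so the discrepancy is $O(\delta^2r/\lambda)=O(\delta)$. Before any later step, (15) bounds it by $R^2\Lambda\le R^3/10$. While only $\beta=0$ is allowed, both runs have $b=0$, and the second component of the discrepancy is $O(\delta^2r^2/\lambda)=O(\delta)$.

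Let $K\le R^7$ be the number of candidates in one run. All candidates of the two runs lie within distance $3R^3$ of each other. At least half of the first run's candidates, including its current ruler, have a *partner* in the second run within distance $\eta^2$.

*Any length.* The uniformly random choices select a candidate and its partner with probability at least $1/(8K)\ge R^{-8}$. This preserves (15) in either mode.

At a good length we can do better. By Hoeffding's inequality, with probability $1-o(1)$ all inner products of views, divided by the sample size, equal the corresponding $c_{ij}$ up to $O(\delta)$. We condition on this event.

*Good length, accurate mode.* By (9) and (12), the partner of $p=0$ has correlation at least

$$\eta E/2-C\eta^2E-O(\delta)\ge\eta E/3 .$$

By (13), every candidate farther than $\Lambda$ has correlation at most $C\eta^{3/2}E$. For small $\eta$, the maximizer therefore satisfies (15).

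*Good length, fast mode.* By (9) and Cauchy–Schwarz, $\langle|U_i|^2\rangle\ge E/8$ for $i=1,2$. By (12), the normalized views of partners have inner product at least $1-2\eta$. By (13), normalized views at distance at least $\Lambda/2$ have inner product at most $1/2$, whether they belong to the same run or to different runs.

Consider one Gaussian vector, and say that it *hits* a view when their inner product reaches $T$. Recall that $T^2=100\ln R$. The following bounds hold for large $R$.

- A given view is hit with probability at most $e^{-T^2/2}=R^{-50}$.
- Two partners are both hit with probability at least $\frac12\Pr[\mathcal N(0,1)\ge T/(1-2\eta)]\ge R^{-50-300\eta}$.
- Two views at distance at least $\Lambda/2$ are both hit with probability at most $e^{-2T^2/3}\le R^{-66}$, because their sum has squared norm at most $3$.

For a first-run candidate $\tilde p$ that has a partner, consider the event that both are hit and that no candidate at distance at least $\Lambda/2$ from $\tilde p$ is hit. Its probability is at least

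$$R^{-50-300\eta}-2R^{7-66}\ge\tfrac12R^{-50-300\eta}.$$

There are at least $K/2$ such events, and at most $K_0=(\Lambda/\eta^2+1)^2$ of them can occur together. The probability that any view of either run is hit is at most $2KR^{-50}$.

Consequently, the first Gaussian vector that hits anything realizes one of these events with probability at least $R^{-300\eta}/(8K_0)$. Such a vector occurs among those scanned with probability $1-o(1)$. In that event both runs stop at this vector and choose candidates within $\Lambda/2$ of $\tilde p$, which gives (15).

The constant $K_0$ does not depend on $R$. Taking $R$ large, and including the coin flips, a good step preserves (15) with probability at least $R^{-301\eta}$ in either mode.

These bounds hold conditionally on any history that satisfies the invariant. There are at most $\log_RN$ steps, of which at most $\eta\log_RN$ are not good. The invariant therefore survives with probability at least $N^{-309\eta}$. At $r=1$ it states that $\|p-\Theta p'\|_\infty\le\Lambda\lambda$.

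Finally, if Algorithm 1 has no steps, then $\lambda>\delta/R^3$ and $\|\Theta0\|_\infty=O(\delta^2)\le\Lambda\lambda$. This proves Lemma 2. ∎
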